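\documentclass[a4paper,11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[breaklinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ca}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Fm}{\ca F_{\mathrm{MARS}}}
\newcommand{\Fs}{\ca F_{\mathrm{FS}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\begin{document}

\title{A short proof that deep ReLU networks approximate\\ linear spline-type methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eckle and Schmidt-Hieber proved that a MARS function (multivariate adaptive regression spline) with $M$ terms lies within sup-norm distance $\eps$ of a ReLU network with $O(M\log(M/\eps))$ parameters, all bounded by one. Their proof relies on the standard multiplication network, which approximates squares and recovers products by polarization. We give a self-contained proof that needs neither step. It iterates one piecewise linear map of three non-negative variables $(a,b,z)$ that doubles $z+ab$ and keeps $a$ and $b$ in $[0,1]$. This property takes three lines to check. It gives the error bound, keeps all approximate products in $[0,1]$, and provides the magnification needed for large coefficients. We also derive the corresponding result for the Faber-Schauder system and the risk comparison inequalities for nonparametric regression.
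\end{abstract}

\section{Introduction}

Deep networks with ReLU activation function and linear spline methods are both built from the hinge function $x\mapsto (x)_+$. A network composes hinge functions, whereas MARS \cite{Friedman} and the tensorized Faber-Schauder system multiply them. The main result of Eckle and Schmidt-Hieber \cite[Lemma 4.1]{ESH} says that composition can replace multiplication at the price of a logarithmic factor in the number of parameters.

The difficulty of this result lies in the approximation of products, which \cite{ESH} imports from \cite{SH}. The construction goes back to Yarotsky \cite{Yarotsky} and uses the sawtooth functions of Telgarsky \cite{Telgarsky}. A finite element interpretation is given in \cite{HLX}, a version with one-bit weights and one-sided error in \cite{GL}, and a recent exposition in \cite[Section 4.6]{Nagler}. The shortest form of the argument known to us starts from the equation $4Q=\tau+Q\circ\tau$ for $Q(x)=x(1-x)$ and the tent map $\tau$, cf.\ \cite{DA,HZ}. Iterating it approximates the square. Three further steps are then taken. Two or three squaring networks are combined by a polarization identity. The range of the resulting difference is controlled, by truncation or by a separate argument, so that it can be multiplied again. Finally, since the weights are bounded by one, extra layers are appended to produce large spline coefficients.

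We replace all four steps by one observation. With $w=(a+b-1)_+$, the map
\begin{align}\label{eq.T}
T(a,b,z)=\Big(2\big(\min(a,b)-w\big),\ \max(a,b)-w,\ 2(z+w)\Big)
\end{align}
keeps $(a,b)$ in the unit square and doubles $z+ab$. After $N$ iterations from $(a,b,0)$, the third coordinate is therefore between $2^Nab-1$ and $2^Nab$. No squares occur. The approximation is non-negative and from below, so no truncation is needed. The product arrives already multiplied by $2^N$, so output weights bounded by one suffice.

Some ingredients are old. Rescaling the factors while moving part of the product into an accumulator is the principle of Russian peasant multiplication \cite[Section 4.6.3]{Knuth}. Networks that multiply by extracting binary digits appear in \cite{LS,SS}. Iterating a fold that preserves a quadratic polynomial up to scaling and a piecewise linear term is also the mechanism of the tent map construction. Duplicating units to keep weights small is standard, see for instance \cite{GL}. Our contribution is the map \eqref{eq.T}, which acts on the product itself and which we have not seen elsewhere.

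Sections \ref{sec.spline} and \ref{sec.dnn} recall the function classes of \cite{ESH}. Section \ref{sec.main} states the approximation theorem and proves the lemma on $T$. Section \ref{sec.risk} states the statistical consequence, and Section \ref{sec.proofs} contains the remaining proofs. No result from the literature is assumed.

{\it Notation:} Vectors are set in bold, and $\|f\|_\infty=\sup_{\bs x\in[0,1]^d}|f(\bs x)|$. We write $\sigma(x)=(x)_+=\max(x,0)$. Inside $O(\cdot)$, a logarithm smaller than one is read as one. A bound $F>0$, common to all function classes, is fixed throughout.

\section{Spline type function classes}\label{sec.spline}

\subsection{MARS}
A MARS basis function on $[0,1]^d$ is a product
\begin{align}\label{eq.basis}
\prod_{j\in J}\big(\alpha_j(x_j-t_j)\big)_+,\qquad J\subseteq\{1,\ldots,d\},\quad \alpha_j\in\{-1,1\},\quad t_j\in[0,1].
\end{align}
The empty product is one.

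\begin{defi}[MARS function class]
For an integer $M\geq1$ and $C>0$, the class $\Fm(M,C)$ consists of all $f=\beta_0+\sum_{m=1}^M\beta_mh_m$ with $h_m$ as in \eqref{eq.basis}, $|\beta_0|,\ldots,|\beta_M|\leq C$ and $\|f\|_\infty\leq F$.
\end{defi}

\subsection{Faber-Schauder expansions}
Up to resolution level $M$, the univariate Faber-Schauder system consists of $1$, $x$ and the triangular functions
\begin{align*}
2^{j/2}\Big[\Big(x-\frac{k}{2^j}\Big)_+-2\Big(x-\frac{k+1/2}{2^j}\Big)_++\Big(x-\frac{k+1}{2^j}\Big)_+\Big],\qquad 0\leq j\leq M,\quad 0\leq k<2^j.
\end{align*}
The number of their $d$-fold tensor products is $I=(1+2^{M+1})^d$. (In \cite{ESH}, $I$ stands for $(1+2^M)^d$, which is of the same order.)

\begin{defi}[Faber-Schauder class]
The class $\Fs(M,C)$ consists of all linear combinations $f$ of these $I$ products with coefficients in $[-C,C]$ and $\|f\|_\infty\leq F$.
\end{defi}

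Multiplying out a tensor product gives at most $3^d$ functions \eqref{eq.basis}, with coefficients of absolute value at most $2^{d(M/2+1)}\leq I$. As in \cite[Lemma 2.5]{ESH}, it follows that
\begin{align}\label{eq.embed}
\Fs(M,C)\subseteq\Fm(3^dI,IC).
\end{align}

\section{Deep ReLU networks}\label{sec.dnn}

A network with $L$ hidden layers and widths $\bs p=(p_0,\ldots,p_{L+1})$, where $p_0=d$ and $p_{L+1}=1$, is a function
\begin{align*}
h(\bs x)=W_{L+1}\sigma_{\bs v_L}W_L\cdots W_2\sigma_{\bs v_1}W_1\bs x,\qquad W_\ell\in\R^{p_\ell\times p_{\ell-1}},\quad \bs v_\ell\in\R^{p_\ell}.
\end{align*}
Here $\sigma_{\bs v}(\bs y)=(\sigma(y_i-v_i))_i$. The parameters are the entries of all $W_\ell$ and $\bs v_\ell$. A parameter is called active if it is not zero.

\begin{defi}[ReLU network class]
The class $\ca F(L,\bs p,s)$ consists of all such networks with parameters in $[-1,1]$, at most $s$ of them active, and $\|h\|_\infty\leq F$.
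\end{defi}

A layer can be widened by units with zero parameters. A non-negative value passes unchanged through a unit with a single weight equal to one.

\section{From spline type methods to deep networks}\label{sec.main}

\subsection{The approximation theorem}

The following is \cite[Lemma 4.1]{ESH}, with an explicit architecture.

\begin{thm}\label{thm.main}
Let $d,M\geq1$ be integers, $C>0$ and $\eps\in(0,1]$. Let $N$ be the smallest positive integer with $2^N\geq4dMC/\eps$, and put
\begin{align*}
L=d(2N+1),\qquad p_1=\ldots=p_L=10(M+1)+d,\qquad s=\big(15(M+1)+d\big)L.
\end{align*}
Then for every $f\in\Fm(M,C)$ there is an $h\in\ca F(L,\bs p,s)$ with $\|f-h\|_\infty\leq\eps$. In particular, with constants depending only on $d$,
\begin{align*}
L=O\Big(\log\frac{MC}{\eps}\Big),\qquad \max_\ell p_\ell=O(M),\qquad s=O\Big(M\log\frac{MC}{\eps}\Big).
\end{align*}
\end{thm}

Together with \eqref{eq.embed}, this yields \cite[Lemma 4.2]{ESH}.

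\begin{cor}\label{cor.fs}
Fix $d$ and $C$. For every $M$ and $\eps\in(0,1]$ there is a class $\ca F(L,\bs p,s)$ with $L=O(\log(IC/\eps))$, $\max_\ell p_\ell=O(I)$ and $s=O(I\log(IC/\eps))$ that contains, for every $f\in\Fs(M,C)$, a network $h$ with $\|f-h\|_\infty\leq\eps$.
\end{cor}

As in \cite{ESH}, the orders refer to fixed dimension, and we have not optimized the constants. We multiply the $d$ factors one after another, which puts a factor $d$ into the depth where the binary tree used in \cite{ESH} has $\lceil\log_2d\rceil$.

\subsection{Multiplication by doubling}

\begin{lem}\label{lem.T}
The map $T$ in \eqref{eq.T} sends $D=[0,1]^2\times[0,\infty)$ into itself and doubles the quantity $z+ab$.
\end{lem}

\begin{proof}
The pair $(a-w,b-w)$ equals $(a,b)$ if $a+b\leq1$, and $(1-b,1-a)$ otherwise. In both cases its entries are non-negative, their sum is at most one, and their product is $ab-w$. The smaller entry is thus at most $1/2$. Hence $(a',b',z')=T(a,b,z)$ lies in $D$, and $z'+a'b'=2(z+w)+2(ab-w)=2(z+ab)$.
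\end{proof}

For $a,b\in[0,1]$, let $(a_N,b_N,z_N)$ be the $N$-th iterate of $(a,b,0)$ under $T$, and set $P_N(a,b)=2^{-N}z_N$. The lemma gives $z_N+a_Nb_N=2^Nab$ with $z_N\geq0$ and $a_Nb_N\in[0,1]$. Therefore
\begin{align}\label{eq.P}
0\leq P_N(a,b)\leq ab\leq P_N(a,b)+2^{-N}.
\end{align}
For example, $\frac34\cdot\frac34=9/2^4$ is found in four steps,
\begin{align*}
\big(\tfrac34,\tfrac34,0\big)\mapsto\big(\tfrac12,\tfrac14,1\big)\mapsto\big(\tfrac12,\tfrac12,2\big)\mapsto\big(1,\tfrac12,4\big)\mapsto\big(0,\tfrac12,9\big).
\end{align*}
To prove Theorem \ref{thm.main}, it remains to write the iteration as a network. This is done in Section \ref{sec.proofs}.

\section{Risk comparison}\label{sec.risk}

Suppose that we observe $Y_i=f_0(\bX_i)+\xi_i$ together with $\bX_i$, for $i=1,\ldots,n$ and $n\geq2$. Here $\|f_0\|_\infty\leq F$, the $\bX_i$ are independent copies of a random vector $\bX\in[0,1]^d$, and the $\xi_i$ are independent standard normal variables, independent of the design. For a fixed function $f$ let $r(f)=\E[(f(\bX)-f_0(\bX))^2]$. An estimator $\widehat f$ with values in $\ca F=\ca F(L,\bs p,s)$ has prediction risk $R(\widehat f,f_0)=\E[r(\widehat f)]$ and optimization error
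\begin{align*}
\Delta_n=\E\Big[\frac1n\sum_{i=1}^n\big(Y_i-\widehat f(\bX_i)\big)^2-\inf_{f\in\ca F}\frac1n\sum_{i=1}^n\big(Y_i-f(\bX_i)\big)^2\Big].
\end{align*}

\begin{thm}\label{thm.risk}
Fix $d,C,F$ and take $(L,\bs p,s)$ from Theorem \ref{thm.main} with $\eps=1/n$, so that $L=O(\log Mn)$, $\max_\ell p_\ell=O(M)$ and $s=O(M\log Mn)$. Every estimator $\widehat f$ with values in $\ca F(L,\bs p,s)$ satisfies, for all $\gamma\in(0,1]$,
\begin{align*}
R(\widehat f,f_0)\leq(1+\gamma)\Big(\inf_{f\in\Fm(M,C)}r(f)+\Delta_n\Big)+O\Big(\frac{M\log^2(Mn)\log(M+1)}{n\gamma}\Big).
\end{align*}
For the architecture of Corollary \ref{cor.fs}, the same holds with the infimum taken over $\Fs(M,C)$ and with $I$ in place of $M$ in all $O$-terms.
\end{thm}

This contains \cite[Theorems 5.1 and 5.2]{ESH}, which are deduced there from a covering bound and an oracle inequality in \cite{SH}. We include a direct proof for completeness and claim no novelty for its method. The covering argument is essentially that of \cite{SH}, and the exponential moment argument is classical, see for instance \cite{Zhang}.

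\section{Proofs}\label{sec.proofs}

\begin{proof}[Proof of Theorem \ref{thm.main}]
{\it The approximation.} Write $f=\sum_{m=0}^M\beta_mh_m$ with $h_0=1$. After inserting factors $1=\sigma(0\cdot x_j+1)$, we have $h_m=b_{m1}\cdots b_{md}$, where each $b_{mj}\in[0,1]$ is a single ReLU unit applied to $x_j$, with weight and shift in $[-1,1]$. Define
\begin{align*}
q_{m0}=1,\qquad q_{mj}=P_N(q_{m,j-1},b_{mj}),\quad j=1,\ldots,d.
\end{align*}
By \eqref{eq.P} and induction on $j$,
\begin{align*}
0\leq q_{mj}\leq b_{m1}\cdots b_{mj}\leq q_{mj}+j2^{-N}.
\end{align*}
In particular, all arguments of $P_N$ lie in $[0,1]$, and $g=\sum_{m=0}^M\beta_mq_{md}$ satisfies
\begin{align*}
\|f-g\|_\infty\leq(M+1)Cd2^{-N}\leq\eps/2.
\end{align*}
Put $h=\theta g$ with $\theta=F/(F+\eps/2)$. Since $\|g\|_\infty\leq F+\eps/2$, we get $\|h\|_\infty\leq F$ and $\|g-h\|_\infty\leq\eps/2$. Hence $\|f-h\|_\infty\leq\eps$.

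{\it The network.} On $D$, the map $T$ is computed by two layers. The first holds two copies of each of the five units $a$, $b$, $z$, $w=\sigma(a+b-1)$ and $e=\sigma(a-b)$. The second holds
\begin{align*}
T(a,b,z)=\big(2(a-e-w),\ b+e-w,\ 2(z+w)\big),
\end{align*}
where a factor $2$ is obtained by adding both copies. By Lemma \ref{lem.T} these values are non-negative, so $\sigma$ leaves them unchanged. The two layers have $16+13=29$ active parameters, all equal to $\pm1$.

Reserve $d$ units in each hidden layer to carry $\bs x$. In parallel for $m=0,\ldots,M$, run $d$ stages. Stage $j$ consists of a layer holding $(q_{m,j-1},b_{mj},0)$ followed by $N$ copies of $T$, so that it ends with a unit holding $2^Nq_{mj}$. Its first layer needs at most three active parameters: two for $b_{mj}$, and for $q_{m,j-1}$ either the shift $-1$ (if $j=1$) or the weight $2^{-N}$ (if $j>1$). The output is
\begin{align*}
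h=\sum_{m=0}^M\big(\theta\beta_m2^{-N}\big)\cdot2^Nq_{md},
\end{align*}
and its weights lie in $[-1,1]$ because $2^N\geq C$. This network has $d(2N+1)=L$ hidden layers of width at most $10(M+1)+d$. The number of active parameters is at most $(M+1)\big(d(29N+3)+1\big)+dL\leq s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.risk}]
{\it A finite net.} Let $B=1+\max_\ell p_\ell$. By induction on $\ell$, the units in layer $\ell$ are bounded by $B^\ell$, and they change by at most $\ell\eta B^\ell$ if every parameter moves by at most $\eta$ within $[-1,1]$. Take $1/\eta=n(L+1)B^{L+1}$ and round all parameters down to multiples of $\eta$. There are at most $(L+1)B^2$ parameters and at most $s$ are active, so at most $(1+2(L+1)B^2/\eta)^s$ rounded vectors occur. Choose one network in $\ca F$ for each of them. This gives a set $\ca G\subseteq\ca F$ such that every $f\in\ca F$ is within sup-norm distance $1/n$ of $\ca G$, and
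\begin{align*}
\log|\ca G|=O\big(s(\log n+L\log B)\big)=O\big(M\log^2(Mn)\log(M+1)\big).
\end{align*}

{\it An exponential moment.} For $f\in\ca F$ define
\begin{align*}
r_n(f)=\frac1n\sum_{i=1}^n\Big[\big(Y_i-f(\bX_i)\big)^2-\xi_i^2\Big],\qquad Z(f)=\frac{r(f)}{1+\gamma}-r_n(f),
\end{align*}
and let $\lambda=\gamma/(2(1+\gamma)(1+F^2))\leq1/4$. With $u=f(\bX_1)-f_0(\bX_1)$, the first summand in $r_n(f)$ is $u^2-2u\xi_1$. Integrating over $\xi_1$, and using $u^2\leq4F^2$ and $\exp(-t)\leq1-t+t^2/2$ for $t\geq0$, we find
\begin{align*}
\E\exp\big(-\lambda(u^2-2u\xi_1)\big)
&=\E\exp\big(-\lambda(1-2\lambda)u^2\big)\\
&\leq1-\lambda\big(1-2\lambda-2\lambda F^2\big)r(f)\leq\exp\Big(-\frac{\lambda r(f)}{1+\gamma}\Big).
\end{align*}
By independence, $\E\exp(n\lambda Z(f))\leq1$. Jensen's inequality then gives $\E\max_{f\in\ca G}Z(f)\leq\log|\ca G|/(n\lambda)$. Replacing $\widehat f$ by a nearest element of $\ca G$ changes $Z$ by at most $(8F+\frac2n\sum_i|\xi_i|)/n$. Therefore
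\begin{align*}
\E Z(\widehat f)\leq\frac{\log|\ca G|}{n\lambda}+\frac{8F+2}{n}.
\end{align*}

{\it Conclusion.} Since $\E r_n(f)=r(f)$ for fixed $f$, the definition of $\Delta_n$ and Theorem \ref{thm.main} give
\begin{align*}
\E r_n(\widehat f)\leq\Delta_n+\inf_{f\in\ca F}r(f)\leq\Delta_n+\inf_{f\in\Fm(M,C)}r(f)+\frac{4F}{n}.
\end{align*}
Inserting the last two bounds into $R(\widehat f,f_0)=(1+\gamma)\big(\E r_n(\widehat f)+\E Z(\widehat f)\big)$ proves the claim for MARS. For the Faber-Schauder class, use Corollary \ref{cor.fs} in place of Theorem \ref{thm.main}.
\end{proof}

\end{document}
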